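# The Fourth-Root Law for Periodic Weight Reuse in Multi-Objective Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective policy gradient methods save work by freezing the objective weights for $D$ steps at a time. We determine how large $D$ can be when the learner must approach a prescribed trade-off. The trade-off is a Tchebycheff scalarization with smoothing parameter $\tau\ge0$, the objectives are $L$-smooth and possibly nonconvex, and the initial gap is $\Delta$. With $T$ gradient steps and $K=T/D$ weight updates, the dimension-free minimax stationarity error has order

$$\sqrt{L\Delta/T}+\sqrt{L\Delta/K}\,\min\{1,(\Delta/(\tau K))^{1/6}\}.$$

Reuse therefore preserves the optimal rate exactly when $D=O(1+(\tau T/\Delta)^{1/4})$. For fixed $\tau>0$, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-3/2})$ updates, against $O(\varepsilon^{-2})$ for existing methods. For $\tau=0$, reuse can save only a constant factor. The upper bound does not depend on the number of objectives. The lower bound holds for two objectives, for randomized algorithms, and however many gradient steps are taken between updates. As an application, in tabular problems with a joint policy, exact gradients and a fully supported initial distribution, any point of the Pareto front is reached to accuracy $\delta$ with $O(\delta^{-3/4})$ updates and $O(\delta^{-1})$ steps.

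## 1 Introduction

In multi-agent multi-objective reinforcement learning, a gradient step on a fixed weighted sum of the objectives is cheap. It needs one policy evaluation for one scalar reward, and the agents aggregate one vector. Changing the weights is expensive, because the objectives must then be evaluated separately. Xu et al. (2025) therefore recompute the weights only periodically, and D-PRMPG (Anonymous, 2026) brings this idea to decentralized policy gradient. Its experiments show that the quality of the learned front depends strongly on the period.

Three issues keep current theory from saying what the period should be.

(1) The guarantees for periodic reuse concern Pareto stationarity or optimality for some weights. Fixed weights already achieve this (see Sampaio, 2025), so such guarantees cannot show what the updates are needed for.

(2) To cover the front, one must steer towards a chosen trade-off. For nonconvex objectives, the methods that do so use fresh information about every objective at every step (Drusvyatskiy & Paquette, 2019; Lin et al., 2024).

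(3) To our knowledge, no lower bound on the number of updates is known for this task.

This leads to the following question.

*How long can the weights stay frozen without slowing convergence to a prescribed trade-off?*

We answer it up to absolute constants for Tchebycheff scalarizations of smooth objectives. Related work is reviewed in Appendix A.1. The contributions are as follows.

- We give a periodic method that combines frozen weights with a stored Jacobian. For fixed $\tau>0$ it attains the optimal $O(1/\sqrt T)$ stationarity rate with $O(T^{3/4})$ updates. It allows convex constraints and inexact gradients, and needs no bound on the gradient norms.
- We prove a matching lower bound for every $T$, $K$ and $\tau\ge0$. Its hard instances are two smooth functions on a high-dimensional Euclidean space.
- We derive global guarantees for tabular multi-objective Markov decision processes with a joint policy. We do not claim that these are optimal.

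## 2 Preliminaries

### 2.1 Markov decision processes and policy gradients

Consider a finite Markov decision process (MDP) with states $\mathcal S$, joint actions $\mathcal A$, discount $\gamma$, and initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. The joint policy is $\pi_\theta(a|s)=\theta_{s,a}$, and $\Theta$ is the corresponding product of simplices. For a reward with values in $[0,1]$, let $V^\theta$ be the expected discounted return from $\rho$.

We use two results of Agarwal et al. (2021). The gradient $\nabla V^\theta$ is Lipschitz on $\Theta$ with constant $2|\mathcal A|/(1-\gamma)^3$, and for all $\theta,\theta'\in\Theta$,

$$V^{\theta'}-V^\theta\le\frac1{(1-\gamma)\rho_{\min}}\max_{\theta''\in\Theta}\langle\nabla V^\theta,\theta''-\theta\rangle.\tag{1}$$

### 2.2 Multi-objective optimization

Let $F=(f_1,\dots,f_M)$ be $M\ge2$ losses on a closed convex set $\Theta\subseteq\mathbb R^d$, with $L$-Lipschitz gradients. The rows of the Jacobian $\nabla F$ are the gradients. A trade-off is prescribed by minimizing $\Phi(\theta)=h(F(\theta))$ for a convex function $h$ whose subgradients are probability vectors. The main example is the Tchebycheff family (Lin et al., 2024),

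$$h_\tau(v)=\tau\ln\sum_m e^{v_m/\tau},\qquad h_0(v)=\max_m v_m.$$

Preference scales and reference points are absorbed into $F$. In an MDP, $f_m=c_m-V_m^\theta$ for a target vector $c$.

We measure stationarity by the gradient of the Moreau envelope (Davis & Drusvyatskiy, 2019):

$$\mathcal G(\theta)=2L\|\theta-\hat\theta\|,\qquad \hat\theta=\arg\min_{z\in\Theta}\{\Phi(z)+L\|z-\theta\|^2\}.$$

The upper bound gives a more explicit certificate. Let $N_\Theta$ be the normal cone and $h^*$ the convex conjugate. For a probability vector $q$, put

$$\mathrm{Res}(\theta,q)=\operatorname{dist}\big(0,\nabla F(\theta)^\top q+N_\Theta(\theta)\big),\qquad \mathrm{Gap}(\theta,q)=\Phi(\theta)+h^*(q)-q^\top F(\theta).$$

A small residual means that $\theta$ is nearly Pareto stationary with weights $q$. A small gap means that $q$ agrees with the prescribed trade-off.

## 3 Algorithm Design

### 3.1 The reuse model

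The $M$ objectives are divided among agents who share the parameter $\theta$. We assume that all agents receive the same aggregated vectors, for example by summing along a spanning tree.

**Definition 1 (Reuse algorithm).** A reuse algorithm is a possibly randomized procedure that works in rounds.

- It opens a round by choosing weights $\lambda\in\mathbb R^M$.
- It then adaptively queries one or more points, and receives $\lambda^\top F$ and $\nabla F^\top\lambda$ at each.
- When it closes the round, it receives $F$ and $\nabla F$ at every point queried in that round.

Each round counts as one weight update. Internal computation is unrestricted.

The last item makes the model generous, which strengthens the lower bound. Our algorithm uses only one Jacobian per round.

### 3.2 Damped periodic reuse

Let $\tau$ and $\Delta$ be the constants of Assumptions 1 and 2 below. Suppose $\tau K\ge8\Delta$, and set

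$$\omega=(\Delta/(\tau K))^{1/3}\le1/2.$$

At an anchor $y$ we store $v\approx F(y)$ and $J\approx\nabla F(y)$, and freeze $\lambda=\nabla h(v)$. These data define the convex model

$$R(\theta)=h\big(v+J(\theta-y)\big)+\frac{6L^2}{\tau\omega}\|\theta-y\|^4.$$

The model predicts how the correct weights move, but it misses the curvature of the objectives. Gradients of $\lambda^\top F$ supply that curvature. We evaluate them at the damped point

$$\bar\theta=y+(1-\omega)(\theta-y).$$

The damping is the key step. It creates a Jensen gap that pays for the disagreement between the frozen and the predicted weights.

**Algorithm 1: Damped periodic reuse**

*Input:* initial point $\theta_{\rm in}$, number of rounds $K$, period $D$. Set $y=\theta_{\rm in}$ and repeat $K$ times:

1. Obtain $v$ and $J$ at $y$. Set $\lambda=\nabla h(v)$ and $\theta_0=y$.
2. For $t=1,\dots,D$, obtain $g_t\approx\nabla F(\bar\theta_{t-1})^\top\lambda$ and compute
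$$\theta_t=\arg\min_{\theta\in\Theta}\big\{R(\theta)+\langle g_t-J^\top\lambda,\theta\rangle+L\|\theta-\theta_{t-1}\|^2\big\}.\tag{2}$$
3. With $q_t=\nabla h(v+J(\theta_t-y))$, compute the scores
$$s_t=\frac L8\sum_{i\le t}\|\theta_i-\theta_{i-1}\|^2+\frac{L^2}{\tau\omega}\|\theta_t-y\|^4+\frac{\omega\tau}8\|q_t-\lambda\|_1^2.$$
4. Move the anchor to $\bar\theta_t$ for an index $t$ of largest score.

*Output:* take the round whose largest score is smallest. Return its pair $(\theta_t,q_t)$ with the shortest step $\|\theta_t-\theta_{t-1}\|$.

With $T=KD$, this fits Definition 1 with $K+1$ rounds and at most $2T+1$ queries. Problem (2) is strongly convex and uses only stored data. The savings are thus in evaluations of separate objectives, and we make no claim about arithmetic cost.

## 4 Theoretical Analysis

This section states the results. The proofs are in Appendices A.2–A.4.

**Assumption 1.** Each $\nabla f_m$ is $L$-Lipschitz on $\Theta$, and $\Phi(\theta_{\rm in})-\inf_\Theta\Phi\le\Delta$.

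**Assumption 2.** The function $h:\mathbb R^M\to\mathbb R$ is convex and its subgradients are probability vectors. If $\tau>0$, then $\|\nabla h(v)-\nabla h(v')\|_1\le\|v-v'\|_\infty/\tau$ for all $v,v'$.

The function $h_\tau$ satisfies Assumption 2 for every $\tau\ge0$.

**Assumption 3.** In Algorithm 1, each $g_t$ has error at most $\sqrt{L\Delta/T}$. Each entry of $v$ has error at most $\tau\omega^2$, and each row of $J$ has error at most $\omega\sqrt{L\tau}$.

Define

$$\varepsilon(T,K)=\sqrt{\frac{L\Delta}T}+\sqrt{\frac{L\Delta}K}\,\min\Big\{1,\Big(\frac{\Delta}{\tau K}\Big)^{1/6}\Big\},$$

where the minimum equals $1$ if $\tau=0$. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $T=KD$. If $\tau K\ge8\Delta$, run Algorithm 1 under Assumption 3. Otherwise, take $K$ exact prox-linear steps, as in Appendix A.2. The output $(\theta,q)$ satisfies*

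$$\mathrm{Res}(\theta,q)+\sqrt{L\,\mathrm{Gap}(\theta,q)}\le C\varepsilon(T,K),\qquad \mathcal G(\theta)\le4C\varepsilon(T,K).$$

The next theorem shows that no other use of frozen weights does better.

**Theorem 2 (Lower bound).** *Let $h=h_\tau$ with $\tau\ge0$. Fix $M\ge2$, $L,\Delta>0$ and $1\le K\le T$. Consider any reuse algorithm with exact answers, at most $K$ rounds and at most $T$ queries. There are a dimension $d$ and objectives on $\Theta=\mathbb R^d$ satisfying Assumption 1 such that, with probability at least $1/2$, its output satisfies*

$$\mathcal G(\theta)\ge c\,\varepsilon(T,K).$$

*The bound given by the second term of $\varepsilon(T,K)$ holds already in dimension $O(K\ln(2T))$.*

Dividing by the rate without reuse gives

$$\frac{\varepsilon(T,T/D)}{\sqrt{L\Delta/T}}=1+\min\Big\{D^{1/2},\Big(\frac{D^4\Delta}{\tau T}\Big)^{1/6}\Big\}.$$

The optimal period can be read off from this ratio.

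**Corollary 1 (Fourth-root law).** *Let $h=h_\tau$. Over all instances satisfying Assumption 1, in all dimensions, the rate $O(\sqrt{L\Delta/T})$ is attainable with period $D$ if and only if*

$$D=O\big(1+(\tau T/\Delta)^{1/4}\big).$$

*As $\varepsilon\to0$, the optimal number of updates needed for $\mathcal G\le\varepsilon$ is $\Theta(L^{3/4}\Delta\tau^{-1/4}\varepsilon^{-3/2})$ if $\tau>0$, and $\Theta(L\Delta\varepsilon^{-2})$ if $\tau=0$.*

In an MDP, the certificate of Theorem 1 implies global optimality.

**Corollary 2 (Reaching the Pareto front).** *In the setting of Section 2.1, let $f_m=c_m-V_m^\theta$ and assume exact values and gradients. Put*

$$L=\frac{2|\mathcal A|}{(1-\gamma)^3},\qquad \Gamma=\frac{\sqrt{2|\mathcal S|}}{(1-\gamma)\rho_{\min}},$$

*and let $0<\delta\le1/(1-\gamma)$. Restarting the method of Theorem 1 gives the following, each with $O(L\Gamma^2/\delta)$ gradient steps.*

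*(a) If $h$ satisfies Assumption 2 with $0<\tau\le1/(1-\gamma)$, then $O((L\Gamma^2)^{3/4}\tau^{-1/4}\delta^{-1/2})$ updates give $\Phi(\theta)\le\min\Phi+\delta$.*

*(b) If $c$ is the value vector of some policy, such as any point of the Pareto front, then $O((L\Gamma^2/\delta)^{3/4}(\ln M)^{1/4})$ updates give $V_m^\theta\ge c_m-\delta$ for all $m$.*

**Remark 1 (Sampled gradients).** Fix $L$, $\Delta$ and $\tau>0$. Suppose that values, gradients and weighted gradients have unbiased samples of bounded variance. With $T\asymp\varepsilon^{-2}$ and $K\asymp\varepsilon^{-3/2}$, Assumption 3 asks for accuracy of order $\varepsilon$ in $g_t$ and $v$, and of order $\sqrt\varepsilon$ in $J$. Median-of-means estimates provide this with high probability. In total they use $\tilde O(\varepsilon^{-4})$ weighted samples and $\tilde O(M\varepsilon^{-7/2})$ samples of separate objectives. Hence $n$ weighted samples give $\mathcal G^2=\tilde O(1/\sqrt n)$ with only $O(n^{3/8})$ updates.

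## 5 Conclusion

For smooth nonconvex objectives and a smoothed Tchebycheff trade-off, the longest period that preserves the optimal rate grows as the fourth root of the number of steps. Without smoothing, it is a constant. Two objectives already force both limits.

Our hard instances are general smooth functions, and it remains open whether value functions of MDPs can be equally hard. Corollary 2 concerns joint policies and does not cover policies that factor across agents.

## A Appendix

### A.1 Related work

**Cheaper weight updates.** Besides periodic reuse (Xu et al., 2025; Anonymous, 2026), one can make each update cheaper (Liu et al., 2023; Chayti et al., 2026) or skip some weight subproblems (Huang & Chen, 2026). Das et al. (2026) optimize the update period of a bilevel data-mixing algorithm with strongly convex losses. For convex losses, Carmon et al. (2021) reuse softmax weights inside small balls and bound the number of full passes from both sides.

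**Composite optimization.** The prox-linear method reaches $\mathcal G\le\varepsilon$ with $O(L\Delta/\varepsilon^2)$ Jacobians (Drusvyatskiy & Paquette, 2019). This is the best earlier bound we know for our problem. Applying frozen multipliers to the remainder of a linearization is the idea of linearly constrained Lagrangian methods (Robinson, 1972; Friedlander & Saunders, 2005), and our surrogate borrows it. The reuse of expensive derivatives is also in the spirit of lazy Hessians (Doikov et al., 2023). The exponent $3/2$ is that of cubic regularization (Nesterov & Polyak, 2006), although we assume no Lipschitz Hessian.

**Policy optimization.** The step count in Corollary 2 has the $1/\delta$ dependence of single-objective projected policy gradient (Xiao, 2022). For smooth concave scalarizations, Zhou et al. (2022) use $O(1/\delta)$ outer updates. Their constants depend far more mildly on the state and action spaces than ours, so our gain is in the dependence on $\delta$.

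**Lower bounds.** Chains of randomly hidden directions come from Woodworth & Srebro (2016) and Carmon et al. (2020). There, one query reveals one link. Here, each link must survive a very large number of queries made with the wrong weights.

### A.2 Proof of Theorem 1

**Lemma 1.** $\mathcal G(\theta)\le4\,\mathrm{Res}(\theta,q)+\sqrt{8L\,\mathrm{Gap}(\theta,q)}$.

*Proof.* Let $r=\|\hat\theta-\theta\|$. Fenchel's inequality and smoothness give

$$\Phi(\hat\theta)\ge q^\top F(\hat\theta)-h^*(q)\ge\Phi(\theta)-\mathrm{Gap}-r\,\mathrm{Res}-\tfrac L2r^2.$$

Also $\Phi(\hat\theta)+Lr^2\le\Phi(\theta)$. Hence $\frac L2r^2\le\mathrm{Gap}+r\,\mathrm{Res}$, so $r\le2\,\mathrm{Res}/L+\sqrt{2\,\mathrm{Gap}/L}$. ∎

It therefore suffices to bound Res and Gap. Assume first that $\tau K\ge8\Delta$, and write $S=\Delta/K=\tau\omega^3$.

**Lemma 2.** *In every round and for every $1\le t\le D$,*

$$\Phi(\bar\theta_t)\le\Phi(y)-s_t+6S.$$

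*Proof.* Let $b(x)=F(x)-v-J(x-y)$. If $\|x-y\|\le r$, Assumptions 1 and 3 give

$$\|b(x)\|_\infty\le\tfrac L2r^2+\omega\sqrt{L\tau}\,r+\tau\omega^2\le Lr^2+\tfrac32\tau\omega^2.\tag{3}$$

*Descent of a surrogate.* Define

$$U(\theta)=R(\theta)-h(v)+\frac{\lambda^\top(b(\bar\theta)-b(y))}{1-\omega},\qquad U(y)=0.$$

The last term has the $L$-Lipschitz gradient $(\nabla F(\bar\theta)-J)^\top\lambda$. Thus (2) is an inexact proximal gradient step on $U$. Put $d_i=\theta_i-\theta_{i-1}$. Comparing the objective of (2) at $\theta_i$ and at $\theta_{i-1}$ gives

$$U(\theta_i)-U(\theta_{i-1})\le-\tfrac L2\|d_i\|^2+\sqrt{L\Delta/T}\,\|d_i\|\le-\tfrac L4\|d_i\|^2+\Delta/T.$$

Since $D\Delta/T=S$,

$$U(\theta_t)\le-\tfrac L4\sum_{i\le t}\|d_i\|^2+S.\tag{4}$$

*The Jensen gap.* Assumption 2 implies (Nesterov, 2018, Theorem 2.1.5)

$$h(\omega u+(1-\omega)u')\le\omega h(u)+(1-\omega)h(u')-\tfrac{\omega(1-\omega)\tau}2\|\nabla h(u)-\nabla h(u')\|_1^2.$$

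Write $b=b(\bar\theta_t)$ and $r=\|\theta_t-y\|$. Take $u=v+b/\omega$ and $u'=v+J(\theta_t-y)$. Their mixture is $F(\bar\theta_t)$, and $\nabla h(u')=q_t$. Smoothness of $h$ gives

$$\omega h(u)\le\omega h(v)+\lambda^\top b+\frac{\|b\|_\infty^2}{2\tau\omega},\qquad \|\nabla h(u)-q_t\|_1^2\ge\tfrac12\|q_t-\lambda\|_1^2-\frac{\|b\|_\infty^2}{\tau^2\omega^2}.$$

As $\omega\le1/2$, it follows that

$$\Phi(\bar\theta_t)\le\omega h(v)+(1-\omega)h(u')+\lambda^\top b+\frac{\|b\|_\infty^2}{\tau\omega}-\frac{\omega\tau}8\|q_t-\lambda\|_1^2.$$

The first three terms on the right sum to

$$h(v)+\lambda^\top b(y)+(1-\omega)\Big(U(\theta_t)-\frac{6L^2r^4}{\tau\omega}\Big).$$

Convexity gives $h(v)+\lambda^\top b(y)\le\Phi(y)$. By (3),

$$\frac{\|b\|_\infty^2}{\tau\omega}\le\frac{2L^2r^4}{\tau\omega}+5S.$$

Combining these bounds with (4) proves the lemma. ∎

Sum Lemma 2 over the $K$ rounds. The largest scores add up to at most $\Delta+6KS=7KS$. Hence every score in the selected round is at most $7S$.

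Let $(\theta,q)=(\theta_t,q_t)$ be the output, and let $r=\|\theta-y\|$. The three terms of the score, the first taken at $t=D$, give

$$L\|d_t\|\le8\sqrt{L\Delta/T},\qquad r\le2\omega\sqrt{\tau/L},\qquad\|q-\lambda\|_1\le8\omega.$$

Put $\zeta=\omega^2\sqrt{L\tau}$. This is the second term of $\varepsilon(T,K)$. The optimality condition of (2) gives $\mathbf n\in N_\Theta(\theta)$ with

$$\nabla F(\theta)^\top q+\mathbf n=(\nabla F(\theta)-J)^\top(q-\lambda)+\big(\nabla F(\theta)^\top\lambda-g_t\big)-\frac{24L^2r^2}{\tau\omega}(\theta-y)-2Ld_t.$$

We bound the first three terms in turn.

- The first has norm at most $(Lr+\omega\sqrt{L\tau})\cdot8\omega\le24\zeta$.
- Since $\|\theta-\bar\theta_{t-1}\|\le\omega r+\|d_t\|$, the second has norm at most $2\zeta+L\|d_t\|+\sqrt{L\Delta/T}$.
- The third has norm at most $192\zeta$.

Therefore $\mathrm{Res}\le218\zeta+25\sqrt{L\Delta/T}$.

Next, $q=\nabla h(u')$ with $u'=F(\theta)-b(\theta)$. By smoothness of $h$ and (3),

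$$\mathrm{Gap}=h(F(\theta))-h(u')-q^\top b(\theta)\le\frac{\|b(\theta)\|_\infty^2}{2\tau}\le\frac{16\zeta^2}L.$$

This proves the theorem when $\tau K\ge8\Delta$.

Now let $\tau K<8\Delta$, so that $\varepsilon(T,K)\ge\frac12\sqrt{L\Delta/K}$. A prox-linear step moves from $y$ to the point $y+e\in\Theta$ that minimizes

$$h(F(y)+\nabla F(y)e)+L\|e\|^2.$$

Since $h$ is $1$-Lipschitz in $\ell_\infty$, the step decreases $\Phi$ by at least $\frac L2\|e\|^2$. The shortest of $K$ steps thus has $\|e\|^2\le2\Delta/(LK)$. Return its endpoint, together with the subgradient $q\in\partial h(F(y)+\nabla F(y)e)$ from its optimality condition. Then $\mathrm{Res}\le3L\|e\|$ and $\mathrm{Gap}\le L\|e\|^2$. ∎

### A.3 Proof of Theorem 2

It suffices to prove each term of $\varepsilon(T,K)$ as a separate lower bound.

For the first term we use Carmon et al. (2020, Theorem 2). For every randomized algorithm with $T$ queries, there is an $L$-smooth function $f$ with initial gap at most $\Delta$ on which the output has $\|\nabla f\|\ge c\sqrt{L\Delta/T}$ with probability at least $1/2$. Take all objectives equal to $f$. Then $\Phi=f+\text{const}$ and $\|\nabla f(\theta)\|\le\frac32\mathcal G(\theta)$.

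For the second term we build a chain of gates, each with a secret key. The slope that reveals a key is masked by noise, and the noise cancels only at the correct weights. These weights change at random from gate to gate. A concave term lets them change at almost no cost in $\Phi$.

#### The instance

We work with $M=2$ and rescale at the end. The parameters satisfy one of the following:

- (I) $0<\omega\le1$ and $\tau=\omega^{-2}$;
- (II) $\omega=1$ and $0\le\tau\le1$.

Let $\varphi(t)=h_\tau(t,-t)$, and let $\tilde\varphi$ be the same function with $\omega^{-2}$ in place of $\tau$. For $\tau>0$ we have $\varphi'(t)=\tanh(t/\tau)$. Set $\mu=\varphi'(1/\omega)$, so that $\frac34\omega\le\mu\le\omega$ in both cases.

We use four scalar functions.

- $\psi$ is odd, with $\psi'=1$ on $[0,1]$, $\psi'(t)=(3-t)/2$ on $[1,3]$, and $\psi'=0$ beyond $3$. Thus $|\psi|\le2$.
- $\chi$ is a $C^2$ step, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$, with $0\le\chi'\le8$.
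- $W(z)=2\max\{z-\frac14,0\}^2$.
- $\ell$ is the Huber function, with $\ell(0)=0$ and $\ell'(t)=\max\{-1,\min\{t,1\}\}$.

The variable is $\theta=(x_0,x_1,\dots,x_n)$, with $x_0\in\mathbb R$ and $x_j\in\mathbb R^B$ for $j\ge1$. The initial point is $0$. Gate $j$ has data $X_j=(u_j,a_j,\sigma_j)$, where

$$u_j\in\{\pm1\}^B,\qquad a_j\in[-1,1]^B,\qquad\sigma_j\in\{\pm1\}.$$

All entries are independent and uniform. Define

$$\xi_{jk}=u_{jk}\psi(\sqrt B\,x_{jk}),\qquad z_j=\frac1B\sum_k\xi_{jk},\qquad m_j=\frac1B\sum_ka_{jk}\xi_{jk}.$$

We call $z_j$ the level of gate $j$, and put $z_0=1$. The weights $w_j$ select the first gate that is not yet open:

$$e_j=\chi(z_{j-1})(1-\chi(z_j)),\qquad w_j=\frac{2e_j}{1+\sum_ie_i},\qquad\bar\sigma=\sum_jw_j\sigma_j.$$

Note that $\sum_jw_j\le2$. Finally, let

$$\Pi=\frac1B\sum_{j,k}\big(\sqrt B|x_{jk}|-|\psi(\sqrt B\,x_{jk})|\big),\qquad P=\sum_{j=1}^nW(z_j)+\sum_{j=1}^{n-1}\chi(z_{j+1})(z_j+2),$$

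$$\kappa=\frac{x_0}\omega+\frac1{400}\sum_jw_jm_j,$$

$$H=\Pi-300\,\omega P+600\,\omega\,\ell(x_0-\bar\sigma)-\tilde\varphi\Big(\frac{x_0}\omega\Big)-\frac\mu{400}\sum_jw_j\Big(\sigma_jm_j+\frac{z_j}{20}\Big).$$

The objectives are $f_1=H+\kappa$ and $f_2=H-\kappa$. Hence $\Phi=H+\varphi(\kappa)$.

**Lemma 3.** *Both objectives are $L_0$-smooth for an absolute constant $L_0\ge1$, and $\Phi(0)-\inf\Phi\le4000\,n\omega$.*

*Proof.* All the functions involved have Lipschitz gradients, and Hessian bounds are meant almost everywhere. The functions $z_j$ and $m_j$ depend only on $x_j$. They are bounded by $2$, and their gradients and Hessians have norm at most $1$. The Hessian of $\Pi$ has norm at most $1$, and so does that of $\tilde\varphi(x_0/\omega)$. The Hessian of $P$ is bounded, because each block occurs in at most three of its terms.

Now let $G_j$ be any of $\sigma_j$, $m_j$, $\sigma_jm_j$, $z_j$. Put $Z=1+\sum_je_j$ and $Y=\sum_je_jG_j$. Each $e_j$ is nonnegative with bounded Hessian, so $\|\nabla e_j\|^2\le Ce_j$. Each block occurs in at most two summands. Therefore

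$$|Y|\le2Z,\qquad\|\nabla Y\|^2+\|\nabla Z\|^2\le CZ,\qquad\|\nabla^2Y\|+\|\nabla^2Z\|\le C.$$

By the quotient rule, $\sum_jw_jG_j=2Y/Z$ has bounded gradient and Hessian. Since $\ell'$ and $\ell''$ are bounded, smoothness follows.

For the gap, note that $\Pi\ge0=\Pi(0)$ and $0\le P\le11n$. The last term of $H$ vanishes at $0$ and is at most $\omega$ in absolute value. The remaining part of $\Phi$ is

$$\Psi=600\,\omega\,\ell(x_0-\bar\sigma)+\varphi(\kappa)-\tilde\varphi(x_0/\omega),\qquad\Psi(0)\le300\,\omega.$$

In case (I), $\varphi=\tilde\varphi$, and convexity gives $\varphi(\kappa)-\varphi(x_0/\omega)\ge-\omega|x_0|$. Since $\ell(x_0-\bar\sigma)\ge\max\{0,|x_0|-3\}$, we get $\Psi\ge-3\omega$. In case (II), $\varphi(\kappa)\ge|x_0|-1$ and $\tilde\varphi(x_0)\le|x_0|+1$, so $\Psi\ge-2$. Adding the bounds proves the claim. ∎

#### No stationary point precedes the last gate

Fix a real number $p$ and let $f=H+p\kappa$. Regard $f-\Pi$ as a function of $x_0$ and the $\xi_{jk}$, and define the forces

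$$\Lambda_{jk}=-B\,\frac{\partial(f-\Pi)}{\partial\xi_{jk}}.$$

**Lemma 4.** *Let $0<\eta\le1$. If $z_j<\frac34$ and $\Lambda_{jk}\ge\eta$ for all $k$, then $\|\nabla f\|>\eta/4$.*

*Proof.* Let $I=\{k:u_{jk}\sqrt B\,x_{jk}<1\}$. We have $\xi_{jk}\ge1$ outside $I$ and $\xi_{jk}\ge-2$ on $I$. Hence $\frac34>1-3|I|/B$, that is, $|I|>B/12$.

For $k\in I$, write $\psi'=\psi'(\sqrt B\,x_{jk})$. Either $\psi'=1$, or $x_{jk}$ has the sign of $-u_{jk}$. In both cases

$$u_{jk}\frac{\partial f}{\partial x_{jk}}=-\frac{\Lambda_{jk}\psi'+1-\psi'}{\sqrt B}\le-\frac\eta{\sqrt B}.$$

Summing squares over $I$ gives the claim. ∎

**Lemma 5.** *If $z_n(\theta)\le\frac14$, then $\mathcal G(\theta)>10^{-5}\omega$, where $\mathcal G$ is defined with $L=L_0$.*

*Proof.* Suppose not, and work at the proximal point $\hat\theta$. Since $z_n$ is $1$-Lipschitz, $z_n<\frac34$ there. By the chain rule, there is $p\in\partial\varphi(\kappa)$ such that $f=H+p\kappa$ has $\|\nabla f\|\le10^{-5}\omega$.

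*Step 1: $x_0$ follows $\bar\sigma$.* Let $\tilde p=\tilde\varphi'(x_0/\omega)=\tanh(\omega x_0)$. Then $|p-\tilde p|\le2\omega^2$. In case (I) this holds because $\varphi'$ is $\omega^2$-Lipschitz and $|\kappa-x_0/\omega|\le1/100$. In case (II) it is trivial. We have

$$\frac{\partial f}{\partial x_0}=600\,\omega\,\ell'(x_0-\bar\sigma)+\frac{p-\tilde p}\omega.$$

It follows that $|x_0-\bar\sigma|\le1/200$. In particular $|x_0|\le3$ and $|p|\le5\omega$.

*Step 2: exactly one gate is selected.* Differentiation gives

$$\Lambda_{jk}=300\,\omega\frac{\partial P}{\partial z_j}+\frac{w_j}{400}\Big(\frac\mu{20}-(p-\mu\sigma_j)a_{jk}\Big)+\sum_i\frac{\partial w_i}{\partial z_j}E_i,\tag{5}$$

where

$$E_i=600\,\omega\,\ell'(x_0-\bar\sigma)\,\sigma_i-\frac1{400}\Big((p-\mu\sigma_i)m_i-\frac{\mu z_i}{20}\Big).$$

By Step 1, $|E_i|\le4\omega$, and the middle term of (5) is at most $\omega$ in absolute value. Also

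$$\sum_i\Big|\frac{\partial w_i}{\partial z_j}\Big|\le4\sum_i\Big|\frac{\partial e_i}{\partial z_j}\Big|\le64.$$

So $\Lambda_{jk}\ge300\,\omega\,\partial P/\partial z_j-257\omega$.

The derivative $\partial P/\partial z_j$ is always nonnegative. It is at least $1$ if $z_j\ge\frac12$, or if $j<n$ and $z_{j+1}\ge\frac34$. By Lemma 4 with $\eta=\omega$, neither can occur at a gate with $z_j<\frac34$.

Let $j\ge1$ be the first index with $z_j<\frac34$. By induction, $z_i<\frac12$ for all $i\ge j$. Thus $w_j=1$, all other $w_i$ vanish, and all derivatives of the $w_i$ vanish.

*Step 3: the mask cancels.* Now $\bar\sigma=\sigma_j$, so

$$|\omega\kappa-\sigma_j|\le\frac1{200}+\frac2{400}=\frac1{100}.$$

The function $\varphi'$ is odd, and it is nonnegative, nondecreasing and concave on $(0,\infty)$. A relative change in its argument therefore causes at most the same relative change in its value. Hence $|p-\mu\sigma_j|\le\mu/100$. By (5),

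$$\Lambda_{jk}\ge\frac\mu{400}\Big(\frac1{20}-\frac1{100}\Big)\ge\frac34\cdot10^{-4}\,\omega\qquad\text{for all }k.$$

Lemma 4 now gives $\|\nabla f\|>10^{-5}\omega$, a contradiction. ∎

#### Few rounds cannot reach the last gate

**Lemma 6.** *Let $n=40K$ and $B=\lceil C\ln(2T)\rceil$ with $C$ large enough. With probability at least $3/4$, the output of a reuse algorithm with at most $K$ rounds and $T$ queries satisfies $z_n\le\frac14$.*

*Proof.* Fix the algorithm's random seed, and enforce its budget on all inputs. Add one round in which it queries its output. There are then at most $K+1$ rounds and $Q=T+1$ queries.

*Truncated instances.* Let $F^{(j)}$ be obtained from $F$ by replacing $\chi(z_i)$ and $W(z_i)$ by $0$ for all $i\ge j$. It depends only on $X_1,\dots,X_j$. It has the same value and Jacobian as $F$ wherever $z_i\le\frac14$ for all $i\ge j$.

Call the run of the algorithm on $F^{(j)}$ *run $j$*. Let $t_j$ be the index of its first query with $z_j>\frac14$. Let $r_j$ be the round of that query and $\lambda^j$ the weights in force. If there is no such query, put $t_j=r_j=\infty$ and $\lambda^j=0$. Put $t_0=r_0=1$, and let $\lambda^0$ be the first weights. For each $j$, these quantities depend only on $X_1,\dots,X_j$.

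Let $\mathcal E$ be the event that, for all $i>j\ge1$, every query of run $j$ has $z_i\le\frac14$. Run $j$ is independent of $u_i$. So at each of its queries, $z_i$ is an average of $B$ independent symmetric terms bounded by $2$. Hoeffding's inequality gives

$$\Pr(\mathcal E^c)\le n^2Qe^{-B/128}.$$

On $\mathcal E$, run $j$ agrees with the true run up to and including the choice of query $t_j$. Consequently $t_j$ is the first true query with $z_j>\frac14$, and $t_0\le t_1\le\dots\le t_n$.

*Opaque gates.* Write $\lambda^{j-1}=(\lambda_1,\lambda_2)$ and put

$$\alpha=\frac{(\lambda_1+\lambda_2)\mu}{20},\qquad\beta=\lambda_1-\lambda_2-(\lambda_1+\lambda_2)\mu\sigma_j.$$

Call gate $j$ *opaque* if $|\beta|\ge20|\alpha|$. This holds for at least one of the two values of $\sigma_j$. So it has probability at least $1/2$ given $X_1,\dots,X_{j-1}$. By the Azuma–Hoeffding inequality, at least $n/3$ gates are opaque, except with probability $e^{-n/18}<1/8$.

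*An opaque gate costs a round.* Condition on $X_1,\dots,X_{j-1}$ and $\sigma_j$. Suppose that gate $j$ is opaque and $t_{j-1}<\infty$. The function $(\lambda^{j-1})^\top F^{(j)}$ involves $u_j$ and $a_j$ only through the term

$$\frac{w_j}{400}(\beta m_j-\alpha z_j)=\frac{w_j}{400B}\sum_ko_k\,\psi(\sqrt B\,x_{jk}),\qquad o_k=u_{jk}(\beta a_{jk}-\alpha).$$

Define an auxiliary run as follows. It follows run $j-1$ until query $t_{j-1}$ is chosen. From then until that round closes, it is answered using $(\lambda^{j-1})^\top F^{(j)}$. All of its queries are functions of $o=(o_k)_k$.

Call $k$ *hidden* if $|o_k|\le|\beta|-|\alpha|$. If $\beta\ne0$, then given $u_{jk}$, the variable $o_k$ is uniform on an interval with center $-u_{jk}\alpha$ and radius $|\beta|$. So $k$ is hidden with probability at least $19/20$, and in that case both signs of $u_{jk}$ give $o_k$ the same density. If $\beta=0$, then $o=0$ and every index is hidden. In either case, given $o$, the hidden $u_{jk}$ are independent uniform signs.

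Except with probability $e^{-B/200}$, at most $B/10$ indices are not hidden. They contribute at most $1/5$ to $z_j$. At each query, the hidden indices contribute more than $1/20$ with probability at most $e^{-B/3200}$. Thus all auxiliary queries have $z_j\le\frac14$, except with probability $2Qe^{-B/3200}$.

On $\mathcal E$, the auxiliary run coincides with run $j$ through the last query of round $r_{j-1}$. Outside the exceptional event we therefore have $r_j>r_{j-1}$.

*Conclusion.* Since $K\le T$, a large enough $C$ ensures

$$n^2Qe^{-B/128}+2nQe^{-B/3200}\le1/8.$$

So with probability at least $3/4$, the event $\mathcal E$ holds and $r_n\ge1+n/3>K+1$. This forces $t_n=\infty$. Every true query, including the output, then has $z_n\le\frac14$. ∎

#### Rescaling

Return to the given $L,\Delta,\tau$ and $K$. Put

$$n=40K,\qquad S_0=\frac\Delta{4000n},\qquad\omega=\min\{1,(S_0/\tau)^{1/3}\},\qquad A=\frac{S_0}\omega.$$

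The pair $(\omega,\tau/A)$ satisfies (I) or (II). Build $F$ for this pair, and give the algorithm the objectives $A\,F(\theta/\varrho)$, where $\varrho=\sqrt{AL_0/L}$.

By Lemma 3, these objectives satisfy Assumption 1 for $h_\tau$. The rescaling multiplies $\mathcal G$ by $A/\varrho$. By Lemmas 5 and 6, with probability at least $3/4$ the output has

$$\mathcal G>10^{-5}\sqrt{LS_0\omega/L_0}\ \ge\ c\sqrt{L\Delta/K}\,\min\{1,(\Delta/(\tau K))^{1/6}\}.$$

By averaging, the same holds for some fixed choice of the gate data. The dimension is $1+nB=O(K\ln(2T))$.

For $M>2$, replace $f_2$ by $M-1$ copies of $f_2-\tau\ln(M-1)$. This leaves $\Phi$ unchanged, and every query can be simulated on the two-objective instance. ∎

### A.4 Proof of Corollary 2

Apply (1) to the $q$-weighted reward. Since $\Theta$ has diameter at most $\sqrt{2|\mathcal S|}$,

$$q^\top F(\theta)-q^\top F(\theta')\le\Gamma\,\mathrm{Res}(\theta,q)\qquad\text{for all }\theta'\in\Theta.$$

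Fenchel's inequality then gives

$$\Phi(\theta)-\min\Phi\le\mathrm{Gap}(\theta,q)+\Gamma\,\mathrm{Res}(\theta,q).\tag{6}$$

Suppose the current suboptimality is at most $\Delta$, where $\Delta\le1/(1-\gamma)\le L\Gamma^2$. This holds initially with $\Delta=1/(1-\gamma)$. Apply Theorem 1 with

$$T\asymp\frac{L\Gamma^2}\Delta,\qquad K\asymp\min\Big\{T,\ \frac{(L\Gamma^2)^{3/4}}{\tau^{1/4}\Delta^{1/2}}\Big\}.$$

Both expressions are at least $1$, because $\tau,\Delta\le L\Gamma^2$. With large enough absolute constants, we obtain

$$\mathrm{Res}\le\frac\Delta{4\Gamma},\qquad\mathrm{Gap}\le\frac{\Delta^2}{16L\Gamma^2}\le\frac\Delta4.$$

By (6), the bound on the suboptimality halves. Restart from the output until the bound is at most $\delta$. The costs form geometric series, which proves (a).

For (b), apply (a) with accuracy $\delta/2$ and $h=h_\tau$, where $\tau=\delta/(2\ln M)$. A policy with value vector $c$ has $\Phi=\tau\ln M=\delta/2$. The output therefore satisfies

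$$\max_m\,(c_m-V_m^\theta)\le\Phi(\theta)\le\delta.\qquad∎$$
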